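# Universality and Slow Convergence in Multi-Penalty Recovery of Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The ATLAS algorithm recovers a low-rank sparse matrix by minimizing a least-squares functional with a squared $\ell_2$ penalty on the left factors and an $\ell_1$ penalty on the right factors. Its local convergence guarantee has no explicit rate or radius. We show that little can be added to it, even when the matrix is observed completely and without noise, has condition number at most 2, and the regularization is arbitrarily weak. In this setting, every compact real algebraic set occurs, up to homeomorphism, as a union of connected components of the set of minimizing matrices.

For every power of two $R\ge256$, we construct an $R\times O(R^2)$ matrix and an isolated global minimizer that ATLAS approaches, from an open set of initial points, at the exact rate $k^{-1/(M-2)}$ with $M=2^{\Theta(R^2)}$. Conversely, for fully observed matrices of this size and limits with linearly independent left factors, the error is $O(k^{-1/(M-2)})$ with $M=2^{O(R^2\log R)}$. The key step places a copy of the orthogonal group $O(R/16)$ among the global minimizers, although the $\ell_1$ norm has only finitely many linear symmetries.

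## 1 Introduction

A common way to reconstruct a matrix that has both low rank and sparse singular vectors is to factor it and penalize each factor separately. Given measurements
$$y=\mathcal A(X)+\eta,\qquad X\in\mathbb R^{n_1\times n_2},\quad \operatorname{rank}X\le R,$$
[Fornasier et al.(2017)] minimize such a multi-penalty functional by an alternating scheme called ATLAS. Their Theorem 3.4 asserts that the iterates converge to a given global minimizer when they start close enough to it. The full version [Fornasier et al.(2018)] proposes to estimate the radius of convergence through a closer study of the Kurdyka–Łojasiewicz (KL) inequality. The exponent in that inequality also governs the speed of convergence.

One might expect that a restricted isometry property (RIP), good conditioning and low noise give isolated minimizers and linear convergence. We show that they give neither.

**Related work** The analysis of ATLAS, and that of its elastic-net variant [Maly(2021)], belongs to the KL framework of [Attouch et al.(2010)]. When both factors carry squared Frobenius penalties, the matrix is fully sampled and the rank is specified correctly, [Tao et al.(2021)] prove the KL exponent $1/2$ at global minimizers for almost all parameters. [Chen et al.(2026)] obtain this exponent at a class of critical points for $\ell_{2,q}$ penalties. Exponents of other factorization problems are computed in [Josz and Ouyang(2026), Elhishi et al.(2026)]. For $\ell_1$ dictionary learning, [Gribonval and Schnass(2010), Wang et al.(2019)] give conditions for local identifiability. To our knowledge, no nontrivial lower bound on the exponent was known for the ATLAS functional.

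Universality theorems go back to [Mnëv(1988)]. The closest one to ours is that of [Shitov(2016)] for exact nonnegative factorizations. There, all solutions factor the same matrix. Here, the recovered matrices themselves form the complicated set.

**Contribution** We show that the global minimizers can reproduce any nonempty set of orthogonal matrices defined by linear conditions on the rows. The example is a fully observed, well-conditioned matrix, and the same matrix works for all small regularization parameters. From it we derive universality, a counterexample to the literal statement of the convergence theorem, and a lower bound on the rate. An upper bound shows that the quadratic dependence of $\log M$ on the rank is optimal up to a factor $\log R$, for limits with independent left factors.

We borrow three ideas. Lemma 4.1 is a variant of symmetric criticality [Palais(1979)]. Lemma 4.7 uses a chain of repeated powers, as in [Kollár(1999)]. It packs quadratically many scalar multiplications into one matrix product by separating orders of magnitude, in the spirit of [Strassen(1987)].

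Section 2 recalls the algorithm, Section 3 states the results, and Section 4 contains the proofs.

## 2 Algorithm

Let $U\in\mathbb R^{n_1\times R}$ have columns $u^r$, let $V\in\mathbb R^{R\times n_2}$ have **rows** $(v^r)^T$, and put $z=(U,V)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The ATLAS functional is
$$J(U,V)=\|y-\mathcal A(UV)\|^2+\alpha\|U\|^2+\beta\|V\|_1 .$$
A rescaling $(U,V)\mapsto(cU,V/c)$ reduces any $\alpha,\beta>0$ to the common value $\lambda=(\alpha\beta^2)^{1/3}$. Except in Remark 3.6, $\mathcal A$ is the identity and $\eta=0$, so that
$$J(U,V)=\|X-UV\|^2+\lambda\big(\|U\|^2+\|V\|_1\big).\tag{1}$$
This function is invariant under signed permutations of the pairs $(u^r,v^r)$.

One iteration of ATLAS minimizes $J$ successively over $u^1,v^1,\dots,u^R,v^R$. Each step adds a multiple of the squared distance to the previous value of that block. We assume that these multiples lie in a fixed compact subset of $(0,\infty)$. Then
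$$J(z_k)-J(z_{k+1})\ge a\|z_{k+1}-z_k\|^2,\qquad \operatorname{dist}(0,\partial J(z_{k+1}))\le b\|z_{k+1}-z_k\|,\tag{2}$$
with $a,b>0$ uniform over initial points in a sublevel set. The first inequality comes from the proximal terms. The second follows from the optimality conditions, since the smooth part of $J$ has a Lipschitz gradient on bounded sets.

We use only (2). Our rates therefore apply to every method that satisfies these standard descent conditions [Attouch et al.(2013)].

We say that $J$ has *KL exponent* $\theta$ at $z^*$ if, for some $c>0$,
$$\operatorname{dist}(0,\partial J(z))\ge c\,(J(z)-J(z^*))^\theta$$
for all $z$ near $z^*$ with $J(z)>J(z^*)$.

## 3 Main Results

We first name the matrices used as examples and the sets they will reproduce. We write $Q_k$ for the $k$-th row of $Q$, viewed as a column vector.

**Definition 3.1** *A matrix $X\in\mathbb R^{R\times s}$ is* admissible *if $s\le2^{13}R^2$ and its $R$ singular values lie in $[R^{-1/2},2R^{-1/2}]$. For a tuple $E=(E_1,\dots,E_d)$ of subspaces of $\mathbb R^d$, let*
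$$O(E)=\{Q\in O(d):Q_k\in E_k\text{ for }k=1,\dots,d\}.$$

The central result describes all global minimizers of the examples.

**Theorem 3.2 (Realization)** *Let $d$ be a power of two and $R=16d$. There is $\lambda_0=\lambda_0(R)>0$ such that, whenever $O(E)\neq\emptyset$, some admissible $X$ has the following property. For each $0<\lambda<\lambda_0$ there is an analytic embedding $Q\mapsto z(Q)=(U(Q),V(Q))$ of $O(d)$ such that:*

1. *up to signed permutations, the global minimizers of (1) are exactly the points $z(Q)$ with $Q\in O(E)$;*
2. *the map $Q\mapsto U(Q)V(Q)$ is also an embedding;*
3. *strict complementarity holds: at a global minimizer, the derivative of $\|X-UV\|^2$ with respect to each zero entry of $V$ has modulus at most $\lambda/2$.*

This has three consequences for the local theory.

**Corollary 3.3** *The following hold for (1), with admissible $X$ and any $0<\lambda<\lambda_0(R)$.*

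*(a) Every nonempty compact real algebraic set is homeomorphic, for suitable $R$ and $X$, to a union of connected components of $\{UV:(U,V)\in\arg\min J\}$.*

*(b) For $R=32$, the global minimizers can contain a circle. Hence Theorem 3.4 of [Fornasier et al.(2017)] is false if the limit is required to be the prescribed minimizer.*

*(c) For $R=256$ and fixed $\lambda$, two isolated global minimizers can be arbitrarily close. Thus no positive radius of convergence is valid for all admissible $X$, even at isolated minimizers.*

Part (b) leaves intact convergence to *some* nearby global minimizer. The next theorem shows how slow convergence can be when the minimizer is isolated.

**Theorem 3.4 (Slow convergence)** *Let $R\ge256$ be a power of two and $L=2^{(R/256)^2}$. There is an admissible $X$ such that, for every $0<\lambda<\lambda_0(R)$, the functional (1) has an isolated global minimizer $z^*=(U^*,V^*)$ whose smallest KL exponent is $1-1/(2L)$. There is a nonempty open set of initial points, with $z^*$ in its closure, from which ATLAS satisfies*
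$$\|z_k-z^*\|\asymp\|U_kV_k-U^*V^*\|\asymp k^{-1/(2L-2)}.$$
*The implied constants are independent of $k$.*

We complement this with an upper bound.

**Theorem 3.5 (Guaranteed rate)** *Let $X\in\mathbb R^{n_1\times n_2}$ and $\lambda>0$ be arbitrary, and put $M=(12Rn_2)^{Rn_1}$. The functional (1) has KL exponent $1-1/M$ at every $z^*$ with $\operatorname{rank}U^*=R$. If ATLAS converges to such a point, then $\|z_k-z^*\|=O(k^{-1/(M-2)})$.*

The minimizer in Theorem 3.4 has $\operatorname{rank}U^*=R$. So, for admissible matrices and such points, the worst value of $1/(1-\theta)$ lies between $2^{(R/256)^2}$ and $R^{6R^2}$ when $R\geq 256$ is a power of two. We do not close this logarithmic gap in the exponent.

**Remark 3.6** The examples extend to larger matrices and to compressive or noisy data. Pad $X$ with zeros, so that its right singular vectors are $s$-sparse. Let $\mathcal A$ record the original block together with arbitrary linear measurements of the other entries.

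Deleting the added rows of $U$ and columns of $V$ lowers $J$ unless they already vanish. Hence the minimizers are unchanged, and so are trajectories that start with zero padding. Noise orthogonal to the range of $\mathcal A$ only adds a constant to $J$. The examples therefore also occur under the parameter rule $\alpha=\beta=\|\eta\|^2/\|X\|_{2/3}^{2/3}$ of [Fornasier et al.(2017)], at every small positive noise level.

The examples are specially constructed, and we make no claim about typical data. The slow rate concerns the distance to the minimizer and does not contradict noise-level bounds on the distance to $X$.

## 4 Proofs

As $\lambda\to0$, the data term forces $U=W^{-1}$ and $V=WX$ for an invertible $W$. We design $X$ so that the $\ell_1$ penalty confines $W$ to a linear space on which the remaining cost is minimal along a copy of $O(d)$. We then show that this family persists exactly for $\lambda>0$. Further entries of $V$ cut out $O(E)$.

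In Sections 4.1–4.4, constants may depend on $d$ but never on $E$.

### 4.1 A hidden symmetry

Identify $\mathbb R^R$ with $\mathbb R^{16}\otimes\mathbb R^d$ and write indices as $r=(\tau,i)$. Partition $\{1,\dots,16\}$ into classes $T_1,T_2,T_3$ of sizes $8,2,6$. Define unit vectors
$$q=\mathbf 1_{T_1}/\sqrt8,\qquad p=\mathbf 1_{T_2\cup T_3}/\sqrt8,\qquad \hat p=\mathbf 1_{T_2}/\sqrt2,$$
so that $\langle p,\hat p\rangle=1/2$. Let $\pi_\tau$ equal $p$, $q$, $0$ for $\tau$ in $T_1$, $T_2$, $T_3$, respectively. With $w_r$ denoting row $r$ of $W$, put
$$\mathcal L=\{W:\ w_r\in\mathbb Re_r+\pi_\tau\otimes\mathbb R^d\text{ for all }r=(\tau,i)\}.$$

Let $\mathfrak A$ be the algebra of $16\times16$ matrices that commute with all class-preserving permutations. For $Q\in O(d)$, let $D_Q$ be block diagonal, with block $Q$ for $\tau\in T_1$ and block $I$ otherwise. The map
$$\rho_Q(B)=D_Q(B\otimes I)D_Q^T$$
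respects products and transposes. Call $B$ *split* if its entries between $T_1$ and $T_2\cup T_3$ vanish. In that case $\rho_Q(B)=B\otimes I$ for all $Q$.

**Lemma 4.1** *Let*
$$F(W)=\sum_{r=(\tau,i)}\varphi_\tau\big(\Psi_1(W)_{rr},\dots,\Psi_l(W)_{rr}\big),$$
*where the $\varphi_\tau$ are smooth and each $\Psi_j$ is a noncommutative polynomial in $W^{\pm1}$, their transposes, and matrices $K\otimes I$ with $K$ split. Suppose $F$ is invariant under conjugation by class-preserving permutations of $\tau$. Then, for $B\in\mathfrak A$, the value $F(\rho_Q(B))$ is independent of $Q$ and $\nabla F(\rho_Q(B))\in\rho_Q(\mathfrak A)$, wherever these are defined.*

*Proof.* At $W=\rho_Q(B)$ we have $\Psi_j(W)=\rho_Q(B_j)$ with $B_j$ independent of $Q$. Its $(r,r)$ entry is $(B_j)_{\tau\tau}$, which depends on neither $i$ nor $Q$. This proves the first claim.

By the chain rule, $\nabla F(W)$ is then a linear combination of the gradients of $\operatorname{tr}[(e_\tau e_\tau^T\otimes I)\Psi_j(W)]$. These gradients are polynomials of the same kind, so they lie in the range of $\rho_Q$. Permutation invariance puts $\nabla F(W)$ in $\rho_Q(\mathfrak A)$. ∎

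The function $F$ need not be invariant under conjugation by $D_Q$, and the functions below are not.

### 4.2 The limit problem

**Lemma 4.2** *There is $\varepsilon_0>0$ such that, for each small $t>0$, there exist a diagonal matrix $\Gamma=I+O(t^2)$, constant on classes, and a matrix*
$$B_0=I-t(qp^T-\hat pq^T)+O(t^2)\in\mathfrak A$$
*with the following properties. The manifold $\mathcal W=\{\rho_Q(B_0):Q\in O(d)\}$ lies in $\mathcal L$. The function*
$$f(W)=\|W^{-1}\|^2+2\langle\Gamma,W\rangle$$
*has a constant value $f^*=3R+O(t^2)$ on $\mathcal W$. For some $c_t>0$,*
$$f(W)\ge f^*+c_t\operatorname{dist}(W,\mathcal W)^2\qquad(W\in\mathcal L,\ \|W-I\|\le\varepsilon_0).\tag{3}$$

*Proof.* Let $\mathcal H$ be the space of matrices $H=\sum_{\tau\in T_1\cup T_2}e_\tau\pi_\tau^T\otimes A_\tau$ with $A_\tau\in\mathbb R^{d\times d}$. Each $W\in\mathcal L$ near $I$ is uniquely $\Lambda(I-H)$ with $\Lambda$ diagonal and $H\in\mathcal H$. For $K=(I-H)^{-1}$,
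$$f(W)=\sum_r\big(\Lambda_{rr}^{-2}\|Ke_r\|^2+2\Gamma_{rr}\Lambda_{rr}\big).$$
This is strongly convex in $\Lambda$ near $I$. Its minimum, attained at $\Lambda_{rr}^3=\|Ke_r\|^2/\Gamma_{rr}$, is
$$g(H)=3\sum_r\mu_r\|Ke_r\|^{2/3},\qquad\mu_r=\Gamma_{rr}^{2/3}.$$
Put $\iota(A)=qp^T\otimes A-\hat pq^T\otimes A^T$. It suffices to find class-constant weights $\mu_r=1+O(t^2)$ such that $g$ is constant on $\iota(tO(d))$ and grows quadratically away from it, in a ball independent of $t$.

*Step 1: unit weights.* Conjugation by $D_{-I}$ sends $H$ to $-H$. Thus $\epsilon_r=\|Ke_r\|^2-1$ is even in $H$, with quadratic part $(H^TH+2H^2)_{rr}$. For $\mu\equiv1$,
$$g=3R+\sum_r(\epsilon_r-\epsilon_r^2/3)+O(\|H\|^6).$$
Set $A'=\sum_{T_1}q_\tau A_\tau$ and $A''=\sum_{T_2}\hat p_\tau A_\tau$. Then $\operatorname{tr}H^2=\operatorname{tr}(A'A'')$, so the quadratic part of $g$ is
$$g_2(H)=\|A'+(A'')^T\|^2+\sum_{T_1}\|A_\tau-q_\tau A'\|^2+\sum_{T_2}\|A_\tau-\hat p_\tau A''\|^2 .$$
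It is nonnegative, and its kernel is the range of $\iota$.

For $H=\iota(A)$ and $G=A^TA$,
$$H^TH=pp^T\otimes G+qq^T\otimes AA^T,\qquad H^2=-\tfrac12qq^T\otimes AA^T-\hat pp^T\otimes G,$$
and $H^3=-\frac12\iota(AG)$. The quartic part of $\sum_r\epsilon_r$ is therefore
$$\|H^2\|^2+2\langle H,H^3\rangle+2\operatorname{tr}H^4=\big(\tfrac54-2+1\big)\|G\|^2 .$$
The quadratic part of $\epsilon_{(\tau,i)}$ equals $0$, $-\frac38G_{ii}$, $\frac18G_{ii}$ on $T_1,T_2,T_3$. Hence the quartic part of $g\circ\iota$ is
$$\Phi(G)=\tfrac14\|G\|^2-\tfrac18\sum_iG_{ii}^2\ \ge\ \tfrac18\|G\|^2.\tag{4}$$

*Step 2: choice of weights.* Give the classes weights $1,\mu',\mu''$. By Lemma 4.1, $g(\rho_Q(a\,qp^T-b\,\hat pq^T))/d$ is independent of $Q$. It is even and analytic in $(a,b)$ and affine in the weights. Its quadratic part is
$$(b^2-ab)+\mu'(a^2/4-ab)+\tfrac34\mu''a^2 .$$
After division by $t$, stationarity at $a=b=t$ is a linear system for $(\mu',\mu'')$ with coefficients even and analytic in $t$. At $t=0$ it reads $-1-\mu'/2+3\mu''/2=0$ and $1-\mu'=0$. It therefore has an even analytic solution $\mu',\mu''=1+O(t^2)$.

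Orthogonal projection onto $\mathcal H$ maps $\rho_Q(\mathfrak A)$ into the span of $\rho_Q(qp^T)$ and $\rho_Q(\hat pq^T)$. By Lemma 4.1, every $\iota(tQ)$ is thus a critical point of $g$ on all of $\mathcal H$. These points have a common value $g^*$.

*Step 3: growth.* Write $H=\iota(A)+N$ with $N$ orthogonal to the range of $\iota$, and expand $g(H)-g(0)$ jointly in $(A,N,t)$. Only even degrees occur. The part of degree two is $g_2(N)$. At $N=0$, the part of degree four is $\Phi(G)+ct^2\operatorname{tr}G$ for some constant $c$. Criticality at $A=tI$ forces $c=-1/4$, so this part equals $\Phi(G-t^2I)-\Phi(t^2I)$.

Consider the remainder
$$e=g-g^*-g_2(N)-\Phi(G-t^2I).$$
Both $e$ and its gradient in $(A,N)$ vanish at each $(tQ,0)$. Up to a function of $t$, it is a homogeneous quartic that vanishes at $N=0$, plus terms of degree at least six. Put
$$\chi=\|A\|+\|N\|+t,\qquad \ell=\operatorname{dist}(A,tO(d)),\qquad\omega=(\|A\|+t)\ell+\|N\|.$$
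All second derivatives of $e$ in $(A,N)$ are $O(\chi^2)$, and those in $A$ alone are $O(\chi\|N\|+\chi^4)$. Also $\ell\le C\chi$, and $\chi\ell\le\omega$ for small $\chi$. Taylor's formula at the nearest point $(tQ,0)$ gives
$$|e|\le C\big[(\chi\|N\|+\chi^4)\ell^2+\chi^2\ell\|N\|+\chi^2\|N\|^2\big]\le C\chi\omega^2 .$$

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A$. Then
$$\|G-t^2I\|^2=\sum_i(\sigma_i-t)^2(\sigma_i+t)^2\ge c(\sigma_1+t)^2\ell^2.$$
This holds termwise if $\sigma_1\le2t$. Otherwise $|\sigma_1-t|$ is the largest deviation, and the first term suffices. With (4) we obtain $g-g^*\ge(c-C\chi)\omega^2$. This is the required growth once $\chi$ is below a fixed constant. ∎

### 4.3 The matrix $X$

We choose small parameters in the order $\kappa,\delta,t,\lambda$, each sufficiently small in terms of the preceding ones.

Let $\Omega_d$ and $\Omega_R$ be Hadamard matrices. The columns of $\Sigma_\tau$ are all vectors in $\{\pm1\}^{16}$ orthogonal to $\pi_\tau$. The columns of $\Sigma$ are all such vectors orthogonal to both $p$ and $\hat p$. Let $\Pi_k$ be the orthogonal projector onto $E_k^\perp$.

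We build $X$ and a sign matrix $S$ by placing four kinds of blocks side by side.

1. **Pinning blocks.** For each $r=(\tau,i)$, the block $S_r$ is $\Sigma_\tau\otimes\Omega_d$ with row $r$ set to zero. The block of $X$ is $\kappa S_r$. We call the zero positions *pinned*.
2. **Test blocks.** For each $k\le d$, the block $S_k'$ is $\Sigma\otimes\Omega_d$ with the rows $(\tau,k)$, $\tau\in T_1$, set to zero. The block of $X$ is $\kappa(S_k'+[\,p\otimes\Pi_k,\ 0\,])$. We call the zero positions *test positions*.
3. **Anchor blocks.** For each $r$, the block $S_r''$ is $\Omega_R$ with column signs changed so that row $r$ consists of ones. The block of $X$ is $X_r''=R^{-1}((1-R\delta)e_r\mathbf 1^T+\delta S_r'')$. Since $S_r''\mathbf 1=Re_r$, we have $\sum_rS_r''(X_r'')^T=I$.
4. **Correction block.** The block of $S$ is $\Omega_R$, and that of $X$ is $R^{-1}Y^T\Omega_R$. It contributes $Y$ to $SX^T$. We choose $Y=I+O(\kappa+t^2)$ so that
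$$SX^T=2\Gamma.\tag{5}$$

Then $\operatorname{sign}X=S$, and the nonzero entries of $X$ have modulus at least $\min(\kappa/2,\delta/R)$. There are at most $(2^{12}+2^8+2)R^2$ columns, and $XX^T=\frac2RI+O(\kappa+\delta+t^2)$. So $X$ is admissible.

The range of $S_r$ is the orthogonal complement of $\mathbb Re_r+\pi_\tau\otimes\mathbb R^d$. Hence
$$W\in\mathcal L\iff S_r^Tw_r=0\text{ for all }r.\tag{6}$$
The set of columns of $\Sigma_\tau$ is invariant under flipping coordinate $\tau$, and under flipping all of $T_1$. So $\Sigma_\tau\Sigma_\tau^T$ is split, and
$$S_rS_r^T=d\,(\Sigma_\tau\Sigma_\tau^T\otimes I-n_\tau e_re_r^T),\tag{7}$$
where $n_\tau$ is the number of columns of $\Sigma_\tau$. The same argument applies to $S_k'$, with one diagonal term subtracted for each zeroed row. Summing over all blocks shows that $SS^T=K\otimes I$ for a split $K\in\mathfrak A$.

**Lemma 4.3** *Let $P(W)=\|W^{-1}\|^2+\|WX\|_1$. If $P(W)\le f^*$, then $W\in\mathcal W$ after a signed permutation of its rows.*

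*Proof.* We have $X_r''\mathbf 1=(1-R\delta+\delta)e_r$. So the anchor blocks contribute at least $(1-R\delta)\|w\|_1$ to $\|X^Tw\|_1$. By (5), the other blocks contribute at least $\|(2\Gamma-I)w\|_\infty$. Thus $P\ge(1-O(\delta+t^2))P_0$, where
$$P_0(W)=\|W^{-1}\|^2+\sum_r(\|w_r\|_1+\|w_r\|_\infty)\ge\sum_r\big(\|w_r\|^{-2}+2\|w_r\|\big)\ge3R.$$
Here we used $\langle W^{-1}e_r,w_r\rangle=1$ and $\|w\|^2\le\|w\|_1\|w\|_\infty$. The value $3R$ is attained only at signed permutation matrices, and $P_0$ has compact sublevel sets. For small $\delta$ and $t$, we may therefore assume that $W$ lies in any prescribed ball around $I$.

Bound $|(WX)_{rj}|$ below by $S_{rj}(WX)_{rj}$ at all positions that are not pinned. By (5) and (6),
$$P(W)\ge f(W)+\kappa\sum_r\|S_r^Tw_r\|_1\ge f(W)+c\kappa\operatorname{dist}(W,\mathcal L).$$
Since $\|\nabla f(W)\|\le C(\|W-I\|+t^2)$, we can choose the ball, of radius at most $\varepsilon_0$, so that $\|\nabla f\|\le c\kappa/2$ on it. The projection $W'$ of $W$ onto $\mathcal L$ lies in this ball. Hence $P(W)\ge f(W')+\frac12c\kappa\|W-W'\|$, and (3) gives the claim. ∎

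### 4.4 Positive regularization

Let $\hat J\le J$ be the functional (1) with the penalty omitted at the test positions. Below, $o(1)$ refers to $\lambda\to0$, uniformly in $Q$ and $E$.

**Lemma 4.4** *For small $\lambda$ there are $B_\lambda=B_0+o(1)$ in $\mathfrak A$ and matrices $\Xi(Q)$, analytic in $Q$, both independent of $E$, such that*
$$W=\rho_Q(B_\lambda),\qquad U(Q)=W^{-1},\qquad V(Q)=WX-\tfrac\lambda2WW^T\Xi$$
*have the following properties.*

*(i) $\Xi V^T=2U^TU$ and $X-UV=\frac\lambda2W^T\Xi$.*

*(ii) At pinned positions, $V_{rj}=0$ and $|\Xi_{rj}|\le1/2$. Elsewhere $\Xi_{rj}=S_{rj}$. Moreover, $\operatorname{sign}V_{rj}=S_{rj}$ wherever $S_{rj}\ne0$.*

*(iii) In test block $k$, each row $(\tau,k)$ of $V$ with $\tau\in T_1$ equals $c_\lambda[(\Pi_kQ_k)^T,0]$, with a constant $c_\lambda\neq0$.*

*(iv) The value $J^*=\hat J(z(Q))$ is independent of $Q$, and $J^*\le\lambda(f^*+O(\lambda))$.*

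*Proof.* Define
$$F_\lambda(W)=\max_\Xi\Big\{\|W^{-1}\|^2+\langle\Xi,WX\rangle-\tfrac\lambda4\|W^T\Xi\|^2\Big\},\tag{8}$$
where $\Xi$ is free at the pinned positions and equals $S$ elsewhere. On pinning block $r$, write $\Xi=S_r+e_r\xi_r^T$. The maximizer is
$$\xi_r=\frac{2}{\lambda\|w_r\|^2}S_r^T\big(\kappa I-\tfrac\lambda2W\big)w_r ,$$
and
$$F_\lambda(W)=f(W)-\tfrac\lambda4\operatorname{tr}(W^TSS^TW)+\sum_r\frac{\|S_r^T(\kappa I-\frac\lambda2W)W^Te_r\|^2}{\lambda(WW^T)_{rr}}.\tag{9}$$
This function does not depend on $E$. By (7) and the form of $SS^T$, it satisfies the hypotheses of Lemma 4.1.

Take a small closed ball around $B_0$ in $\mathfrak A$. By (3), $B_0$ is the only point of this ball with $B\otimes I\in\mathcal L$ and $f(B\otimes I)\le f^*$. Indeed, $\rho_Q(B_0)$ has the form $B\otimes I$ only for $Q=\pm I$.

Let $B_\lambda$ minimize $F_\lambda(B\otimes I)$ over the ball. Comparison with $B_0$ bounds the minimum by $f^*+O(\lambda)$. By (6) and (9), it follows that $B_\lambda\to B_0$. The last sum in (9) then tends to zero, that is, $\lambda\|\xi_r\|^2=o(1)$.

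For small $\lambda$ the minimizer is interior. Lemma 4.1 gives $\nabla F_\lambda(\rho_Q(B_\lambda))=0$ for every $Q$. By (8), this means
$$\Xi X^T=2U^TUU^T+\tfrac\lambda2\Xi\Xi^TW.\tag{10}$$
Multiplying on the right by $W^T$ gives the first identity in (i). The second is the definition of $V$.

Optimality in (8) says that $V$ vanishes at the pinned positions. The left side of (10) is $2\Gamma+\kappa\sum_re_r(S_r\xi_r)^T$, while the right side is $2I+O(t)+o(1)$. Since $\xi_r$ lies in the range of $S_r^T$, we get $\|\xi_r\|\le Ct/\kappa+o(1)\le1/2$. Also $V=X+O(t)+o(1)$, so the signs of the nonzero entries of $X$ persist. This proves (ii).

For $B\in\mathfrak A$ and $\tau\in T_1$, row $(\tau,k)$ of $\rho_Q(B)$ has the form $a\otimes e_k+b\otimes Q_k$. Here $a$ is supported on $T_1$ and $b\in\operatorname{span}(p,\hat p)$. Such a row annihilates $S_k'$. Applying this to $W$ and $WW^T$ gives (iii), with
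$$c_\lambda=\kappa(B_\lambda p)_\tau=\kappa\big(-t/\sqrt8+O(t^2)+o(1)\big)\ne0.$$
Finally, (i) and (ii) give $\hat J(z(Q))=\lambda F_\lambda(W)$, which proves (iv). ∎

Write $\mathcal M=\{z(Q):Q\in O(d)\}$. Let $(U,V)\in\mathcal M$, and let $z'=(U',V')=(U+\Delta U,V+\Delta V)$ be arbitrary. Expanding the squares and using (i) and (ii) gives the exact identity
$$\hat J(z')-J^*=\|U'V'-UV\|^2+\lambda\big[\|\Delta U\|^2-\langle W^T\Xi,\Delta U\Delta V\rangle+D\big].\tag{11}$$
Here $D$ is the sum of $|V'_{rj}|-\Xi_{rj}V'_{rj}$ over all non-test positions. Each summand is nonnegative, and a pinned summand is at least $|V'_{rj}|/2$.

**Lemma 4.5** *There are $c,\varepsilon>0$ such that, for all small $\lambda$ and all $E$,*
$$\hat J(z')\ge J^*+c\lambda\operatorname{dist}(z',\mathcal M)^2\quad\text{whenever }\operatorname{dist}(z',\mathcal M)\le\varepsilon.$$

*Proof.* Otherwise there is a sequence of violations along which $\lambda$, $c$ and $\varepsilon$ tend to zero. For each one, choose $Q$ to minimize $\|U'-U(Q)\|$ and put $\Delta=z'-z(Q)\ne0$. Then $\Delta\to0$, because both points satisfy $V=U^{-1}X+o(1)$.

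Pass to a subsequence on which $Q$, $X$ and $\Xi$ converge and $\Delta/\|\Delta\|\to(\dot U,\dot V)$. Use the same letters for the limits, so that $W\in\mathcal W$ and $V=WX$.

By (11), $\|U'V'-UV\|^2=O(\lambda\|\Delta\|^2)$ and $D=O(\|\Delta\|^2)$ along the sequence. Hence $\dot UV+U\dot V=0$, and $\dot V$ vanishes at the pinned positions. For $\dot W=-W\dot UW$, this says that $\dot V=\dot WX$ and $\dot W\in\mathcal L$. By (11) and Lemma 4.4(i), we also have
$$0\ge\|\dot U\|^2-\langle W^T\Xi,\dot U\dot V\rangle=\|\dot U\|^2+2\langle U,\dot UW\dot U\rangle .$$
The right side is the coefficient of $h^2$ in $f(W+h\dot W)$. By (3), $\dot W$ is tangent to $\mathcal W$. So $\dot U$ is tangent to the manifold of inverses of $\mathcal W$.

On the other hand, the choice of $Q$ makes $\Delta U$ normal to $\{U(Q):Q\in O(d)\}$. The maps $Q\mapsto\rho_Q(B_\lambda)^{-1}$ converge in $C^1$ to the embedding $Q\mapsto\rho_Q(B_0)^{-1}$. Thus $\dot U$ is also normal. It follows that $\dot U=0$ and $\dot V=0$, contradicting $\|(\dot U,\dot V)\|=1$. ∎

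**Proof of Theorem 3.2.** By Lemma 4.4(iii), $J(z(Q))=J^*$ exactly when $Q\in O(E)$. In particular, $\min J\le J^*\le\lambda(f^*+O(\lambda))$.

Take any sequence of global minimizers with $\lambda\to0$, allowing $E$ to vary. It is bounded, and we may assume that it and the projectors $\Pi_k$ converge. The limit satisfies $UV=X$ and $P(U^{-1})\le f^*$. By Lemma 4.3, every global minimizer therefore lies within $\varepsilon$ of $\mathcal M$ after a signed permutation, provided that $\lambda<\lambda_0(R)$. Lemma 4.5 and $J\ge\hat J$ now give assertion 1.

Put $Z=U(Q)V(Q)$. Lemma 4.4(i) gives $(X-Z)Z^T=\lambda UU^T$, so $W^TW$ is an analytic function of $Z$. Moreover,
$$(q\otimes I)^TW^TW(p\otimes I)=(q^TB_\lambda^TB_\lambda p)\,Q,$$
and the scalar equals $-t/2+O(t^2)+o(1)\neq0$. Thus $Q$ is an analytic function of $Z$, and both maps in the theorem are embeddings.

Finally, the gradient of the data term in $V$ is $-\lambda\Xi$. Lemma 4.4(ii) gives assertion 3. ∎

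### 4.5 Encoding equations in $O(E)$

The *local algebra* of a system of equations at a solution is the ring of real analytic germs modulo those equations. For $O(E)$ we use the equations $\Pi_kQ_k=0$ on the manifold $O(d)$. Eliminating unknowns by the implicit function theorem preserves this algebra.

A *bipartite system* has two disjoint sets of nodes, $\mathcal I$ and $\mathcal K$, with $N$ nodes in total. Each unknown belongs to one node, and each node has at most $h$ unknowns. Each pair $(i,k)\in\mathcal I\times\mathcal K$ carries at most one equation, of the form
$$\langle a_i,b_k\rangle+c_{ik}+c_{ki}=0.$$
Here $a_i\in\mathbb R^h$ and $c_{ik}\in\mathbb R$ are affine in the unknowns of $i$, while $b_k\in\mathbb R^h$ and $c_{ki}\in\mathbb R$ are affine in those of $k$.

A node with $a_i=0$, or $b_k=0$, is a *relay*. A pair containing a relay can carry an equality between unknowns of its two nodes.

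**Lemma 4.6** *For every bipartite system and every $d\ge2N+3h$, there are $E$ and a homeomorphism from the solution set onto an open subset of $O(E)$ that preserves local algebras.*

*Proof.* Give each unused pair an equation with $c_{ki}=0$ and with $c_{ik}$ a new unknown. This changes neither the solution set nor its local algebras, up to isomorphism. Let $\zeta_j\in\mathbb R^h$ list the original unknowns of node $j$, padded with zeros. Put
$$\mathbf x_i=(a_i,(c_{ik})_{k\in\mathcal K},e_i,\zeta_i,0),\qquad \mathbf x_k=(b_k,e_k,(c_{ki})_{i\in\mathcal I},0,\zeta_k),$$
padded to length $d-N$. These vectors depend affinely and injectively on the unknowns of their nodes. The equations become $\langle\mathbf x_i,\mathbf x_k\rangle=0$.

Number the nodes $1,\dots,N$. For $j\le N$, let $\mathbf g_j=(\ell_j,\mathbf x_j)\in\mathbb R^d$. Here $\ell_j\in\mathbb R^N$ is $e_j$ plus an arbitrary combination of the $e_{j'}$ with $j'<j$ on the same side as $j$. For $j>N$, let $\mathbf g_j$ range over $e_j+\operatorname{span}(e_1,\dots,e_{j-1})$.

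Each $\mathbf g_j$ ranges over an affine space on which coordinate $j$ equals 1. Let $E_j$ be its linear span. Normalizing the rows identifies pairwise orthogonal tuples $(\mathbf g_j)$ with the elements of $O(E)$ that have positive diagonal.

Orthogonality between the two sides is the given system. Orthogonality within a side determines the $\ell_j$ successively by unit triangular systems. For $j>N$, orthogonality to the preceding rows is a linear system for $\mathbf g_j$, whose determinant is the leading minor of order $j-1$.

The minor of order $N$ equals 1. If the minor of order $j-1$ is nonzero, then so is the next one: $\mathbf g_j$ is nonzero, supported on the first $j$ coordinates, and orthogonal to the earlier rows. Thus all auxiliary unknowns are eliminated by nonsingular systems. ∎

**Proof of Corollary 3.3.** (a) By introducing unknowns for intermediate products, write the defining equations so that each is a product of two affine functions plus an affine function. Give each equation its own pair of nodes and private copies of its unknowns. Identify the copies along paths through new relays.

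Lemma 4.6, with $d$ a power of two, maps the algebraic set onto an open and compact subset of $O(E)$. Such a subset is a union of components. By Theorem 3.2, $O(E)$ is homeomorphic to the set of minimizing matrices.

(b) Take $d=2$ and $E_1=E_2=\mathbb R^2$. Suppose the cited statement held at one minimizer and at a second one inside its convergence ball. A non-minimizing initial point close enough to the second would then converge to both.

(c) Encode $x(x-\epsilon)=0$ with one pair and two relays. Then $N=4$ and $h=1$, so $d=16$ suffices. The two solutions give isolated points of $O(E)$. Their distance tends to zero with $\epsilon$, since the eliminations above are continuous. The maps $Q\mapsto z(Q)$ are Lipschitz uniformly in $E$, because $B_\lambda$ and $\Xi$ do not depend on $E$. ∎

We next obtain a high order of contact with few nodes.

**Lemma 4.7** *For $d=16n$ there are $E$ and $Q^*\in O(E)$ with local algebra $\mathbb R[x]/(x^L)$, where $L=2^{n^2}$.*

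*Proof.* For $\nu=in+k$ with $0\le i,k<n$, consider
$$x_{\nu+1}=\sum_{e:\ 0\le k-e<n,\ 0\le i+e<n}x_{\nu-e}\,x_{\nu+en},\tag{12}$$
together with $x_{n^2}=0$.

Near zero, the equations (12) determine $x_1,\dots,x_{n^2}$ as analytic functions of $x=x_0$. The term $e=0$ is $x_\nu^2$. Every other term has a factor of index at least $\nu+1$. Substituting $x_\nu=x^{2^\nu}\psi_\nu$ and dividing by $x^{2^{\nu+1}}$ therefore gives
$$\psi_0=1,\qquad\psi_{\nu+1}=\psi_\nu^2+x\cdot(\text{a polynomial in }x,\psi).$$
At $x=0$ this system has the solution $\psi\equiv1$, with unit triangular Jacobian. The implicit function theorem and uniqueness give $x_\nu=x^{2^\nu}(1+O(x))$. Imposing $x_{n^2}=0$ yields the stated algebra.

It remains to write (12) as a bipartite system. Its right side is $\langle a_i,b_k\rangle$ for
$$(a_i)_j=x_{in+(i-j)},\qquad(b_k)_j=x_{(k+j)n+k},\qquad|j|<n,$$
where an entry is zero if $i-j$, respectively $k+j$, lies outside $\{0,\dots,n-1\}$. To see this, put $j=i-k+e$.

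Let node $i\in\mathcal I$ hold copies of $x_{in},\dots,x_{in+n}$, with $x_{n^2}$ replaced by zero. Let node $k\in\mathcal K$ hold copies of all $x_{in+k}$. The pair $(i,k)$ carries (12).

Add $n$ relays $i'$ to $\mathcal I$ and $n$ relays $k'$ to $\mathcal K$. Identify the copies of $x_{in+k}$ along the path $i,k',i',k$. For $i<n-1$, identify the copies of $x_{in+n}$ at nodes $i$ and $i+1$ through one further relay. No pair is used twice. We have $N\le5n$ and may take $h=2n$, so Lemma 4.6 applies. ∎

### 4.6 Convergence rates

We recall the passage from exponents to rates [Attouch and Bolte(2009)]. Let $\theta=1-1/M$ with $M>2$, and put $\phi_k=J(z_k)-J(z^*)$. While the KL inequality applies, (2) gives $\phi_k-\phi_{k+1}\ge c\phi_{k+1}^{2\theta}$. Treating the cases $\phi_{k+1}\ge\phi_k/2$ and $\phi_{k+1}<\phi_k/2$ separately, we get $\phi_{k+1}^{1-2\theta}-\phi_k^{1-2\theta}\ge c'$, unless the sequence terminates. Thus $\phi_k=O(k^{-M/(M-2)})$.

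By (2) and Cauchy–Schwarz, the path from $z_k$ to $z_{2k}$ has length at most $\sqrt{k\phi_k/a}$. If $z_k\to z^*$, dyadic summation yields
$$\|z_k-z^*\|=O(k^{-1/(M-2)}).\tag{13}$$

**Proof of Theorem 3.4.** Apply Lemma 4.7 with $n=R/256$, and then Theorem 3.2. Fix $\lambda$, and put $z^*=z(Q^*)$ and $\phi=J-J^*$.

*Step 1: normal form.* Let $\zeta$ collect the pinned and test entries of $V$, and let $\mathcal N=\{\zeta=0\}$. Near $z^*$, the restriction of $J$ to $\mathcal N$ is a polynomial and agrees with $\hat J$. The term $D$ in (11) vanishes there. Hence (11) and Lemma 4.5 give
$$\phi\asymp\operatorname{dist}(\cdot,\mathcal M)^2\quad\text{on }\mathcal N\text{ near }z^*.$$

By Lemma 4.4(ii) and (iii), the local algebra of $\mathcal M\cap\mathcal N$ is that of $O(E)$, namely $\mathbb R[x]/(x^L)$. Choose an analytic coordinate $x$ on $\mathcal N$ that represents its generator. Subtract polynomials in $x$ from the remaining coordinates $w$ so that they represent zero. The equations of $\mathcal M$, restricted to $\mathcal N$, then generate the ideal $(w,x^L)$. Thus $\phi\asymp\|w\|^2+x^{2L}$ on $\mathcal N$.

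The Hessian therefore has corank one. By the splitting lemma, a further analytic change of coordinates gives
$$\phi|_{\mathcal N}=\|w\|^2+x^{2L}.$$
The power is still $2L$, because this is the least $e$ for which $\phi\ge c\|z-z^*\|^e$ holds locally on $\mathcal N$.

Extend $x$ and $w$ by orthogonal projection onto $\mathcal N$. By strict complementarity, on a small ball $\mathcal B$ around $z^*$ we have
$$\phi\ge x^{2L}+\|w\|^2+\tfrac\lambda4\|\zeta\|_1\tag{14}$$
and
$$\operatorname{dist}(0,\partial J)\ge\lambda/4\ \text{ if }\zeta\ne0,\qquad\operatorname{dist}(0,\partial J)\asymp\|w\|+|x|^{2L-1}\ \text{ if }\zeta=0.\tag{15}$$
So $z^*$ is isolated, and its smallest KL exponent is $1-1/(2L)$.

*Step 2: an invariant region.* For small $\epsilon>0$, let
$$\mathcal O=\{z\in\mathcal B:\ \phi(z)<2x(z)^{2L},\ \phi(z)<\epsilon\}.$$
This set is open and has $z^*$ in its closure. On it, (14) gives $\|z-z^*\|\asymp|x|\asymp\phi^{1/(2L)}$.

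Suppose $z_k\in\mathcal O$, and write $x_k=x(z_k)$. By (2), $\|z_{k+1}-z_k\|\le C|x_k|^L$. For small $\epsilon$, it follows that $z_{k+1}\in\mathcal B$ and that $x_{k+1}/x_k$ is as close to 1 as we wish.

Assume that $\phi_{k+1}\ge2x_{k+1}^{2L}$. At $z_{k+1}$ we then have either $\zeta\neq0$ or $\|w\|^2\ge\phi_{k+1}/2$. By (2) and (15), $\phi_k-\phi_{k+1}\ge c\phi_{k+1}$, with $c>0$ independent of $\epsilon$. Hence
$$\phi_{k+1}<\frac{2x_k^{2L}}{1+c}\le2x_{k+1}^{2L},$$
a contradiction. So $\mathcal O$ is invariant. The KL inequality gives $\phi_k\to0$ and hence $z_k\to z^*$. The upper bound is (13) with $M=2L$.

*Step 3: the lower bound.* Take $k$ so large that $2|x_k|<|x_0|$. Let $j\le k$ be the first index with $|x_j|\le2|x_k|$. Then $|x_j|\ge\frac34|x_{j-1}|\ge\frac32|x_k|$. By Cauchy–Schwarz and (2),
$$\tfrac14x_k^2\le|x_j-x_k|^2\le Ck\sum_{i=j}^{k-1}\|z_{i+1}-z_i\|^2\le Ck\phi_j\le Ck\,x_k^{2L}.$$
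Since $x_k\neq0$, we get $|x_k|\ge ck^{-1/(2L-2)}$.

Finally, Lemma 4.5 gives $\operatorname{dist}(z_k,\mathcal M)=O(|x_k|^L)=o(|x_k|)$. The product map is bi-Lipschitz on $\mathcal M$ by Theorem 3.2. Therefore $\|U_kV_k-U^*V^*\|\asymp|x_k|$ as well. ∎

**Proof of Theorem 3.5.** We use the following theorem of [D'Acunto and Kurdyka(2005)]. If a real polynomial $F$ of degree $m\ge2$ in $N$ variables satisfies $F(0)=0$ and $\nabla F(0)=0$, then near zero
$$\|\nabla F\|\ge c|F|^{\,1-1/(m(3m-3)^{N-1})}.$$

Let $\sigma$ be a sign pattern of $V$ that occurs arbitrarily close to $z^*$. Let $J_\sigma$ be the polynomial obtained by replacing $\|V\|_1$ with $\langle\sigma,V\rangle$ and restricting $V$ to the support of $\sigma$. At points with this pattern, $J=J_\sigma$ and $\operatorname{dist}(0,\partial J)\ge\|\nabla J_\sigma\|$. Also $J_\sigma(z^*)=J(z^*)$. There are finitely many patterns, so it suffices to treat each $J_\sigma$. We may assume $\nabla J_\sigma(z^*)=0$.

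Let $U_j$ consist of the columns of $U$ selected by column $j$ of $\sigma$, and let $\sigma_j$ list the corresponding signs. Put $b_j=U_j^TXe_j-\frac\lambda2\sigma_j$. For $U$ near $U^*$, the function $J_\sigma(U,\cdot)$ has a unique minimizer $V_\sigma(U)$. With $V'=V-V_\sigma(U)$,
$$J_\sigma=g(U)+\|UV'\|^2,\qquad g(U)=\|X\|^2+\lambda\|U\|^2-\sum_jb_j^T(U_j^TU_j)^{-1}b_j .$$

Multiplying $g-g(U^*)$ by the positive function $\prod_j\det(U_j^TU_j)$ gives a polynomial $F$ in $Rn_1$ variables, of degree at most $2Rn_2+2\le4Rn_2$. For $\theta=1-1/M$, the cited theorem yields, near $U^*$,
$$\|\nabla g\|\ge c\|\nabla F\|-C|F|\ge c'|g-g(U^*)|^\theta .$$
In the coordinates $(U,V')$ we have $\|\nabla J_\sigma\|\ge c(\|\nabla g\|+\|V'\|)$. Since $\theta\ge1/2$, this is at least $c'|J_\sigma-J(z^*)|^\theta$. The rate follows from (13). ∎
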